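# A DERIVATIVE-FREE GAUSS-NEWTON METHOD FOR LOCALLY LIPSCHITZIAN $P_*(\kappa)$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subramanian proved fast local convergence of a Gauss-Newton method for the complementarity problem near a nondegenerate solution at which the Jacobian of $F$ is locally Lipschitzian and has nonzero principal minors. We give a safeguarded Gauss-Newton method that uses only values of $F$ and no problem constants.

Suppose that $F$ is a locally Lipschitzian $P_*(\kappa)$ mapping and that the problem is solvable. Then the iterates converge to a solution from every nonnegative starting point. The residual falls below $\varepsilon$ after $O(\varepsilon^{-4K}+n\log(1/\varepsilon))$ evaluations, where $K=\sqrt{1+\kappa}$ and the first term has no explicit dependence on the dimension $n$.

If, in addition, $F$ is differentiable at one solution, with nonzero principal minors there, the convergence is superlinear. It is quadratic if the Taylor remainder at that point is of second order. The solution may be degenerate, and for nearby starting points these rates need neither the Lipschitz nor the $P_*(\kappa)$ hypothesis.

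The evaluation bound uses the $P_*(\kappa)$ property only through an angle condition with constant $K$. For unconstrained equations satisfying that condition, no deterministic method based on function values has a dimension-free bound with exponent below $K$.

AMS(MOS) Classification: 90C33, 65K15, 65Y20

Keywords: Gauss-Newton method, complementarity problem, $P_*(\kappa)$ mapping, evaluation complexity

## SIGNIFICANCE AND EXPLANATION

Newton-type methods for complementarity problems rely on derivatives near the solution. Projection methods need no derivatives, but their theory relies on monotonicity or on conditions close to it. This paper shows that projection steps, suitably nested, solve a standard class of nonmonotone problems with a polynomial bound for each fixed $\kappa$. Gauss-Newton steps then give rapid final convergence when the function is differentiable and regular at the solution itself.

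## 1. Introduction

Let $X=\mathbb R^n_+$ and $F:X\to\mathbb R^n$. The *nonlinear complementarity problem* $NLCP(F)$ asks for a point $z$ with
$$z\ge0,\qquad F(z)\ge0,\qquad z^TF(z)=0 .$$
Mangasarian [1976] rewrote this problem as a system of equations, to which Subramanian [1985] applied damped Gauss-Newton methods. The main results of the latter paper, its Theorems 4.5 and 5.5, give local superlinear and quadratic convergence to a solution $z^*$. They assume that $\nabla F$ is Lipschitzian near $z^*$, that $z^*+F(z^*)>0$, and that the principal minors of $\nabla F(z^*)$ are nonzero. A further eigenvalue inequality secures unit steps. For remote starting points, the conclusion is only that limit points are stationary for a sum of squares.

These hypotheses have since been weakened considerably. Semismooth Newton methods dispense with nondegeneracy (De Luca, Facchinei & Kanzow [1996]). The active-set Gauss-Newton method of Daryina, Izmailov & Solodov [2004] needs only semistability in the sense of Bonnans [1994]. Error bounds allow nonisolated solutions (Yamashita & Fukushima [2001], Fischer, Herrich, Izmailov & Solodov [2016]). All of this work takes $F$ to be smooth. Fischer [1997] treats locally Lipschitzian $F$, using monotonicity for the global theory and semismoothness for the rate. Lipschitz continuity alone is a real obstacle: Kummer [1988] constructed a strongly increasing Lipschitz function of one variable, differentiable at its zero, on which Newton's iteration fails.

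The standard nonmonotone class for which complexity bounds are sought is the class $P_*(\kappa)$ of Kojima, Megiddo, Noma & Yoshise [1991]. For affine $F$, see Ma, Végh & Vladu [2026]. For nonlinear $F$ there are path-following methods, such as those of Peng, Roos, Terlaky & Yoshise [2001] and Zhao & Li [2002]. They use Jacobians, and the complexity bounds of the former require a special smoothness condition. Methods that use only values of a Lipschitzian $F$ have dimension-free bounds for monotone problems (Diakonikolas [2020]) and under a weak Minty condition with a small parameter (Alacaoglu, Kim & Wright [2024]). Even a $2\times2$ $P$-matrix can violate that condition; see Remarks 5.2.

We remove the smoothness hypothesis from Subramanian's theorem, except for differentiability at the solution, and for locally Lipschitzian $P_*(\kappa)$ mappings we replace its neighborhood by the whole orthant (Theorem 4.3). The main work is Theorem 3.6. It gives convergence of the entire sequence and an explicit evaluation bound for every solvable problem of this class, with no differentiability, strict feasibility or boundedness of the solution set. We know of no earlier bound for this class that is polynomial in $n$ and $1/\varepsilon$ for fixed $\kappa$. Section 5 shows that the exponent has the right order in a wider class of problems to which the same proof applies.

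Several ingredients are borrowed. The Gauss-Newton step is that of Daryina, Izmailov & Solodov, based on the identification technique of Facchinei, Fischer & Kanzow [1998]. We replace its Jacobian by difference quotients in the manner of Steffensen (see Ortega & Rheinboldt [1970]), and its local analysis is a short adaptation of these ideas. The safeguard follows a Tikhonov path by proximal steps (Rockafellar [1976]). Nesting contractions along a parameter is the classical method of continuity, used as an algorithm for monotone equations by Gaponenko [1986], and our recursion has the shape of a multigrid W-cycle. The new point is that, without monotonicity, geometrically spaced parameters and two warm-started calls per level suffice.

Norms are Euclidean, $x_+$ is the projection of $x$ on $X$, and $e^i$ is the $i$th unit vector. The solution set is $S$, and $d(x)$ is the distance from $x$ to $S$. The symbol ■ closes a proof.

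## 2. Nonlinear equations and the angle condition

With the identity as its generating function, Mangasarian's system is a multiple of $\min(x,F(x))=0$. We measure progress by its residual
$$r(x)=\|\min(x,F(x))\|=\|x-(x-F(x))_+\|,$$
which vanishes exactly on $S$. Comparing components gives
$$\|x-(x-tF(x))_+\|\le r(x)\qquad(x\in X,\ 0<t\le1).\tag{2.1}$$

For $x\in X$ let $N(x)=\{u\le0:u^Tx=0\}$ be the normal cone. Thus $u\in N(x)$ if and only if $x=(x+u)_+$. We call $(x,v)$ a *pair* if $x\in X$ and $v-F(x)\in N(x)$. A point $z$ is a solution exactly when $(z,0)$ is a pair. Since $x=(x+v-F(x))_+$ and the projection is nonexpansive,
$$r(x)\le\|v\|\qquad\text{for every pair }(x,v).\tag{2.2}$$

**2.1 Definition.** *Let $K\ge1$ and $\gamma=\sqrt{1-K^{-2}}$. The problem satisfies the **angle condition** with constant $K$ if any two pairs obey*
$$(x-x')^T(v-v')\ge-\gamma\,\|x-x'\|\,\|v-v'\| .$$

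Monotone problems satisfy this with $K=1$. For large $K$ it only prevents $v-v'$ from pointing almost opposite to $x-x'$. Operators of this kind are called angle-bounded by Quan, Evens, Sepulchre & Patrinos [2024].

If $a^Tb\ge-\gamma\|a\|\|b\|$, then completing a square gives $\|a+b\|^2\ge(1-\gamma^2)\max\{\|a\|^2,\|b\|^2\}$. The angle condition therefore implies
$$\max\{\lambda\|x-x'\|,\ \|v-v'\|\}\le K\,\|v-v'+\lambda(x-x')\|\qquad(\lambda>0).\tag{2.3}$$

Recall that $F$ is a *$P_*(\kappa)$ mapping* on $X$, where $\kappa\ge0$, if for all $x,x'\in X$ the numbers $t_i=(x_i-x_i')(F_i(x)-F_i(x'))$ satisfy
$$(1+4\kappa)\sum_{t_i>0}t_i+\sum_{t_i<0}t_i\ge0.\tag{2.4}$$
The class contains the monotone mappings. It also contains every Lipschitzian uniform $P$-function: if $\max_it_i\ge\mu\|x-x'\|^2$ and $B$ is a Lipschitz constant, then (2.4) holds with $1+4\kappa=B/\mu$.

**2.2 Lemma.** *If $F$ is a $P_*(\kappa)$ mapping on $X$, the angle condition holds with $K=(1+2\kappa)/\sqrt{1+4\kappa}$, and hence with the larger constant $\sqrt{1+\kappa}$.*

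For matrices, the first constant is the one in Theorem 1.1 of Ma, Végh & Vladu [2026].

**Proof**

If $u\in N(x)$ and $u'\in N(x')$, then $(x_i-x_i')(u_i-u_i')=-x_iu_i'-x_i'u_i\ge0$. The left side of (2.4) increases with each $t_i$, so (2.4) also holds for $t_i=(x_i-x_i')(v_i-v_i')$. Let $p$ and $-q$ be the sums of the positive and of the negative $t_i$. The inequality $q\le(1+4\kappa)p$ is equivalent to
$$p-q\ge-\frac{2\kappa}{1+2\kappa}(p+q).$$
Since $p+q\le\|x-x'\|\|v-v'\|$, we may take $\gamma=2\kappa/(1+2\kappa)$. ■

## 3. A Gauss-Newton algorithm

We first construct the safeguard that takes the place of a line search. It maintains an integer $m\ge5$ and a number $\beta\ge1$, which serve as estimates of $5K$ and of a Lipschitz constant. Put
$$\sigma=1-\frac1m,\qquad\lambda_i=4\beta\sigma^i,\qquad R_i(x,v,c)=v+\lambda_i(x-c).$$
Thus $R_i$ is a residual for the problem with mapping $F(x)+\lambda_i(x-c)$.

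### 3.1 The cycle $W_i(x,v,c)$

The input is a pair $(x,v)$ and a center $c$. The cycle either returns a pair or *aborts*. An abort also ends all enclosing cycles.

(1) If $i=0$, compute
$$x'=(c-F(x)/\lambda_0)_+,\qquad v'=F(x')-F(x)+\lambda_0(c-x').$$
If $\|F(x')-F(x)\|>\beta\|x'-x\|$, double $\beta$ and abort. Otherwise return $(x',v')$.

(2) If $i\ge1$, carry out the following twice and then return $(x,v)$.

- Compute $(x',v')=W_{i-1}(x,v,\sigma c+(1-\sigma)x)$.
- If $\|R_i(x',v',c)\|>\frac12\|R_i(x,v,c)\|$, increase $m$ by one and abort.
- Otherwise replace $(x,v)$ by $(x',v')$.

**3.2 Lemma.** *Assume the angle condition, and let $\rho=\|R_i(x,v,c)\|$ at the input of $W_i$.*

(1) *The cycle uses at most $2^i$ new values of $F$. Unless it aborts, it returns a pair with $\|R_i\|\le\rho/4$.*

(2) *Every point it generates, whether or not it aborts, is within $3K\rho/\lambda_i$ of the input point $x$.*

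(3) *If $m\ge5K$, then $m$ is not increased.*

**Proof**

Let $i=0$. We have $v'-F(x')=\lambda_0(w-w_+)$ with $w=c-F(x)/\lambda_0$, so $(x',v')$ is a pair. Also $x$ is the projection of $x+(v-F(x))/\lambda_0$, a vector that differs from $w$ by $R_0(x,v,c)/\lambda_0$. Hence $\|x'-x\|\le\rho/\lambda_0$. If there is no abort,
$$\|R_0(x',v',c)\|=\|F(x')-F(x)\|\le\beta\rho/\lambda_0=\rho/4 .$$

Let $i\ge1$ and assume the lemma for $i-1$. Assertion (1) follows from the two tests in the cycle. Consider the first inner call, with center $c'=\sigma c+(1-\sigma)x$. Because $\lambda_{i-1}(x-c')=\lambda_i(x-c)$, we have
$$R_{i-1}(x,v,c')=R_i(x,v,c).$$
If this call returns $(x',v')$, then $\|R_{i-1}(x',v',c')\|\le\rho/4$, and (2.3) gives
$$\lambda_{i-1}\|x'-x\|\le K\|R_{i-1}(x',v',c')-R_{i-1}(x,v,c')\|\le\tfrac54K\rho.\tag{3.1}$$
Moreover,
$$R_i(x',v',c)=R_{i-1}(x',v',c')-\frac{\lambda_{i-1}}m(x'-x).$$
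The norm of this vector is at most $\rho/4+5K\rho/(4m)$, which is at most $\rho/2$ when $m\ge5K$. The same argument applies to the second inner call. This proves (3).

The points of the first inner call are within $3K\rho/\lambda_{i-1}$ of $x$. The second call, if reached, starts with a residual of at most $\rho/2$. By (3.1), its points are within $(\frac54+\frac32)K\rho/\lambda_{i-1}$ of $x$. Since $\lambda_i<\lambda_{i-1}$, (2) follows. ■

### 3.3 The search $P(c,\delta,\tau)$

The input is a center $c\in X$, a radius $\delta\in(0,\infty]$ and a target $\tau$ with $0<\tau<r(c)$. The search goes through stages $j=0,1,2,\dots$.

(1) In stage $0$, set $(x,v)=W_0(c,F(c),c)$.

(2) In stage $j\ge1$, replace $(x,v)$ by $W_j(x,v,c)$ as long as $\|R_j(x,v,c)\|>\lambda_jr(c)$.

(3) At the end of each stage, report *failure* if $\|x-c\|>\delta$. Otherwise return $x$ if $r(x)\le\tau$, and go to the next stage if not.

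After an abort, the search begins again at stage 0 with the new $m$ and $\beta$. A *run* is the work from one beginning to the next abort, failure or return. Write
$$\Delta(c)=r(c)+d(c).$$

**3.4 Lemma.** *Let $F$ be continuous, let $S\ne\emptyset$, and assume the angle condition. Consider one run, and put $\Delta=\Delta(c)$.*

(1) *At the end of every stage, $\|x-c\|\le2K\Delta$. In particular, failure is impossible if $2K\Delta\le\delta$.*

(2) *All points generated are within $10K^2\Delta$ of $c$.*

(3) *If $m\le5K+1$ and $Z\ge8K\beta\Delta/\tau$, the run ends after at most $4Z^{3.82K}\ln Z$ evaluations.*

**Proof**

At the end of stage $j$ we have $\|R_j\|\le\lambda_jr(c)$. For $j\ge1$ this is the stopping rule. For $j=0$, (2.1) gives $\|x-c\|\le r(c)$, and so $\|R_0\|=\|F(x)-F(c)\|\le\beta r(c)$.

Let $z$ be a solution nearest to $c$. Apply (2.3) to any pair $(x,v)$ and to $(z,0)$. Since $v+\lambda_j(x-z)=R_j+\lambda_j(c-z)$, we obtain
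$$\max\{\lambda_j\|x-z\|,\ \|v\|\}\le K\big(\|R_j(x,v,c)\|+\lambda_jd(c)\big).\tag{3.2}$$
At the end of stage $j$ this gives $\|x-z\|\le K\Delta$, which proves (1). With (2.2) it also gives
$$r(x)\le K\lambda_j\Delta.\tag{3.3}$$

At the start of stage $j\ge1$ we have $R_j=R_{j-1}-\lambda_{j-1}(x-c)/m$. Since $m\ge5$,
$$\|R_j\|\le\tfrac54\lambda_j\big(r(c)+\tfrac25K\Delta\big)\le2K\Delta\lambda_j.\tag{3.4}$$
Completed cycles decrease $\|R_j\|$, so (3.4) holds at the input of each cycle of the stage. By (3.2), that input is within $4K^2\Delta$ of $c$. By Lemma 3.2(2), the cycle stays within a further distance $6K^2\Delta$. This proves (2).

By (3.3), the run does not go beyond the first stage $J$ with $\sigma^{-J}\ge Z$. Now
$$-\ln\sigma\ge\frac1{m-1/2}\ge\frac1{5.5K}.$$
Hence $J\le1+5.5K\ln Z$ and $2^J\le2Z^{3.82K}$. By (3.4), Lemma 3.2(1) and $r(c)>\tau$, each stage uses at most $1+\log_4(2K\Delta/\tau)\le\ln Z$ cycles. The number of evaluations is therefore at most $2^{J+1}\ln Z$. ■

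We next define the *Gauss-Newton point* $\xi(x)$ of a point $x\in X$ with $r=r(x)>0$. Put
$$\mathcal I=\{i:x_i\le\sqrt r\},\qquad\mathcal J=\{i:F_i(x)\le\sqrt r\},\qquad\Phi(y)=(y_{\mathcal I},F_{\mathcal J}(y)).$$
Let $V$ be the matrix with columns $(\Phi(x+re^i)-\Phi(x))/r$, and set
$$\xi(x)=\big(x-(V^TV+r^2I)^{-1}V^T\Phi(x)\big)_+ .\tag{3.5}$$
If both index sets are empty, put $\xi(x)=x$. Computing $\xi(x)$ and its residual takes one linear system and $n+1$ new values of $F$, all at points of $X$.

### 3.5 Safeguarded Gauss-Newton Algorithm

The algorithm keeps a list $a^0,\dots,a^l$ of earlier iterates for use as centers. Position $i$ of the list has the radius $\delta_i=1/i^2$, with $\delta_0=\infty$.

(1) Choose $x^0\in X$. Set $m=5$, $\beta=1$, $l=0$ and $a^0=x^0$. For $k=0,1,\dots$ perform steps (2) to (4).

(2) If $r(x^k)=0$, stop. Otherwise increase $l$ by one and set $a^l=x^k$.

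(3) Compute $\xi=\xi(x^k)$. If
$$r(\xi)\le\tfrac12r(x^k)\qquad\text{and}\qquad\|\xi-x^k\|\le\min\{\delta_l,\sqrt{r(x^k)}\},$$
set $x^{k+1}=\xi$ and omit step (4).

(4) Call $P(a^l,\delta_l,r(x^k)/2)$. If it fails, discard $a^l$, decrease $l$ by one and repeat this step. Otherwise let $x^{k+1}$ be the point returned.

By construction $r(x^{k+1})\le r(x^k)/2$, and $l\le k+1$ during iteration $k$.

**3.6 Theorem.** *Let $F$ be locally Lipschitzian on $X$, let $S\neq\emptyset$, and assume the angle condition with constant $K$. Given $x^0\in X$, put $D=1+r(x^0)+d(x^0)$. Let $B\ge1$ be a Lipschitz constant of $F$ on*
$$X_0=\{x\in X:\|x-x^0\|\le32K^3D\}.$$
*Then every iteration of Algorithm 3.5 is finite, and the following hold.*

(1) *The algorithm stops at a solution, or $\{x^k\}$ converges to a solution $\bar x$.*

(2) *For $0<\varepsilon<r(x^0)$, the first index $k$ with $r(x^k)\le\varepsilon$ satisfies $k\le\lceil\log_2(r(x^0)/\varepsilon)\rceil$. Reaching it takes at most $k$ linear systems and*
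$$(n+1)k+C\left(\frac{100K^2BD}{\varepsilon}\right)^{4K}\tag{3.6}$$
*values of $F$, where $C$ is an absolute constant.*

(3) *If $d(x)\le A\,r(x)$ for some $A$ and all $x\in X$ near $\bar x$, then the number of evaluations per iteration is bounded and $x^k\to\bar x$ at least R-linearly.*

*In particular, all of this holds for solvable problems with a locally Lipschitzian $P_*(\kappa)$ mapping, with $K=\sqrt{1+\kappa}$.*

**Proof**

Each new iterate lies within $\delta_l$ of the last entry $a^l$ and is then stored in position $l+1$. Hence the list always satisfies
$$\|a^{i+1}-a^i\|\le\delta_i.\tag{3.7}$$
The entry $a^1$ is either $x^0$ or the result of a search centered at $x^0$. By Lemma 3.4(1) and $\sum_{i\ge1}\delta_i<2$, every iterate produced satisfies
$$\|x^k-x^0\|\le2K\Delta(x^0)+2\le2KD,\qquad\Delta(x^k)\le3KD.\tag{3.8}$$
Lemma 3.4(2) now shows that all searches stay in $X_0$.

It follows that $\beta$ is doubled only when $\beta<B$. By Lemma 3.2(3), $m$ is increased only when $m<5K$. Thus $\beta\le2B$ and $m\le5K+1$ throughout, and the total number of aborts is at most $5K+\log_2(2B)$. Each run is finite by Lemma 3.4(3), and a search with radius $\delta_0$ cannot fail. So each iteration is finite.

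To prove (1), suppose that the sequence is infinite. It is bounded, $r$ is continuous, and $r(x^k)\to0$. Therefore $\Delta(x^k)\to0$.

Fix $i\ge1$. By Lemma 3.4(1), an iterate $x^k$ can be discarded from position $i$ only if $2K\Delta(x^k)>\delta_i$. This holds for finitely many $k$, and each iterate is discarded at most once. So from some iteration on, nothing is discarded from positions $1,\dots,i$. Since every iteration adds an entry, position $i$ is eventually occupied by one fixed vector. By (3.7), all later iterates lie within $\sum_{j\ge i}\delta_j$ of that vector. As $i$ is arbitrary, $\{x^k\}$ is a Cauchy sequence. Its limit has zero residual.

In (2), the bound on $k$ follows from the halving of $r$. Put $Z=100K^2BD/\varepsilon$. Every search made before $x^k$ is reached has $\tau>\varepsilon/2$, so by (3.8) Lemma 3.4(3) applies with this $Z$. There are at most $k$ successful searches. There are also at most $k$ failures, because each one discards an entry. The number of runs is thus at most
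$$2k+5K+\log_2(2B)\le3\log_2Z+5K\le6K\ln Z .$$
Together they use at most $24(K\ln Z)^2Z^{3.82K}$ evaluations. Since $t^2e^{-0.18t}$ is bounded for $t\ge0$, this is at most an absolute multiple of $Z^{4K}$. Adding the cost of step (3) gives (3.6).

Under the hypothesis of (3), for large $k$ we have
$$2K\Delta(x^k)\le2K(1+A)2^{-k}r(x^0)\le(k+1)^{-2}.$$
Hence a search centered at $x^k$ does not fail. For large $k$ there are also no aborts. Step (4), if used, is then a single run, to which Lemma 3.4(3) applies with the constant $Z=32KB(1+A)$. Finally,
$$\|x^{k+1}-x^k\|\le\max\{\sqrt{r(x^k)},\ 2K(1+A)r(x^k)\}=O(2^{-k/2}).\qquad■$$

## 4. Superlinear and quadratic convergence

Let $z^*\in S$. We say that $F$ is *differentiable at $z^*$*, with Jacobian $M$, if
$$\omega(t)=\sup\left\{\frac{\|F(x)-F(z^*)-M(x-z^*)\|}{\|x-z^*\|}:x\in X,\ 0<\|x-z^*\|\le t\right\}$$
tends to zero with $t$. This does not require continuity at any other point. If $F$ has a Lipschitzian Jacobian near $z^*$, then $\omega(t)=O(t)$.

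We call $z^*$ *semistable* if, for some $A$,
$$\|x-z^*\|\le A\,r(x)\qquad\text{for all }x\in X\text{ near }z^*.\tag{4.1}$$
The following fact is standard for smooth $F$.

**4.1 Lemma.** *If $F$ is differentiable at $z^*\in S$ and the principal minors of $M$ are nonzero, then $z^*$ is semistable.*

**Proof**

For $x$ near $z^*$, choose in each component whichever of $x_i$ and $F_i(x)$ attains the minimum. By continuity at $z^*$, every chosen function vanishes at $z^*$. Hence
$$\min(x,F(x))=E(x-z^*)+o(\|x-z^*\|),$$
where row $i$ of $E$ is row $i$ of either $I$ or $M$. There are finitely many such matrices, and the determinant of each is $1$ or a principal minor of $M$. This gives (4.1). ■

**4.2 Lemma.** *Let $F$ be differentiable at a semistable solution $z^*$. There is a constant $C_1$ such that, for $x\in X$ with $t=\|x-z^*\|>0$ small enough,*
$$\|\xi(x)-z^*\|\le C_1t\,\big(t^2+\omega(C_1t)\big),\tag{4.2}$$
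$$\|\xi(x)-z^*\|\le\tfrac12t,\qquad r(\xi(x))\le\tfrac12r(x),\qquad\|\xi(x)-x\|\le2t\le\sqrt{r(x)}.\tag{4.3}$$

**Proof**

For $y\in X$ near $z^*$,
$$r(y)\le\|y-z^*\|+\|F(y)-F(z^*)\|=O(\|y-z^*\|).\tag{4.4}$$
With (4.1), this shows that $r=r(x)$ and $t$ are of the same order. The components of $x$ and $F(x)$ differ from their values at $z^*$ by $O(t)=o(\sqrt r)$, while $\sqrt r\to0$. For small $t$, therefore,
$$\mathcal I=\{i:z_i^*=0\},\qquad\mathcal J=\{i:F_i(z^*)=0\}.$$
So $\Phi$ is a fixed mapping with $\Phi(z^*)=0$. Let $V_*$ be its Jacobian at $z^*$.

Suppose that $V_*h=0$. Then $h_{\mathcal I}=0$, so $z^*+sh\in X$ for small $s>0$. Also $F_{\mathcal J}(z^*+sh)=o(s)$, and hence $r(z^*+sh)=o(s)$. By (4.1), $h=0$. Thus $V_*$ has full column rank.

Put $\eta=\omega(t+r)$. Expanding $\Phi(x)$ and $\Phi(x+re^i)$ about $z^*$ gives
$$\|(V-V_*)e^i\|\le\frac{(2t+r)\eta}{r}\le(2A+1)\eta .$$
It follows that $V$ and $(V^TV+r^2I)^{-1}$ remain bounded as $t\to0$, and that the vector $w=\Phi(x)-V(x-z^*)$ is $O(t\eta)$. The point that is projected in (3.5) differs from $z^*$ by
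$$(V^TV+r^2I)^{-1}\big(r^2(x-z^*)-V^Tw\big)=O(t^3+t\eta).$$
Projection does not increase its distance to $z^*$, which proves (4.2). The inequalities (4.3) follow from (4.1), (4.2) and (4.4). ■

**4.3 Theorem.** *Let $F$ be differentiable at a solution $z^*$. Assume that the Jacobian at $z^*$ has nonzero principal minors or, more generally, that $z^*$ is semistable. Then Algorithm 3.5 has the following properties, with termination at $z^*$ counted as convergence.*

(1) *For every $x^0\in X$ close enough to $z^*$, all Gauss-Newton points are accepted and $x^k\to z^*$ Q-superlinearly.*

(2) *Suppose also that $F$ is locally Lipschitzian on $X$ and that the angle condition holds, as it does for $P_*(\kappa)$ mappings. Then for **every** $x^0\in X$, all but finitely many Gauss-Newton points are accepted and $x^k\to z^*$ Q-superlinearly. The bound (3.6) holds as well.*

(3) *If $\omega(t)=O(t)$, the convergence in (1) and (2) is Q-quadratic.*

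**Proof**

Take $\|x^0-z^*\|\le1/5$, and small enough for Lemma 4.2. Suppose that $\|x^k-z^*\|\le2^{-k}\|x^0-z^*\|$. By (4.3),
$$\|\xi(x^k)-x^k\|\le\tfrac25\,2^{-k}\le(k+1)^{-2}\le\delta_l ,$$
and the other tests in step (3) hold too. So $x^{k+1}=\xi(x^k)$, and the error is at least halved. Induction and (4.2) prove (1).

For (2), we first show that $S=\{z^*\}$. The formulas $x=w_+$ and $v=F(x)+w-x$ give a bijection between vectors $w\in\mathbb R^n$ and pairs, with inverse $w=x+v-F(x)$. For $\lambda>0$ define the continuous mapping $H(w)=v+\lambda x$. By (2.3), $H$ is injective and inverse images of bounded sets are bounded. Its range is therefore closed, and it is open by invariance of domain. So $H$ is a homeomorphism of $\mathbb R^n$.

Suppose that $z\ne z^*$ is another solution. The equation
$$v^s+\lambda x^s=\lambda\big(z^*+s(z-z^*)\big),\qquad0\le s\le1,$$
defines a continuous path of pairs from $(z^*,0)$ to $(z,0)$. By (2.2) and (2.3),
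$$r(x^s)\le\|v^s\|\le K\lambda\|z-z^*\|.$$
Fix $t\in(0,\|z-z^*\|)$ so small that (4.1) holds at distance $t$ from $z^*$. The path has a point at that distance, so $t\le AK\lambda\|z-z^*\|$. This is false for small $\lambda$. Hence $S=\{z^*\}$.

Theorem 3.6 now gives $x^k\to z^*$. For large $k$, (4.3) holds at $x^k$, and
$$\sqrt{r(x^k)}\le2^{-k/2}\sqrt{r(x^0)}\le(k+1)^{-2}\le\delta_l .$$
So $x^{k+1}=\xi(x^k)$ for all large $k$. Assertions (2) and (3) follow from (4.2). ■

The hypotheses of Theorems 4.5 and 5.5 of Subramanian [1985] imply those of (1) and (3). Nondegeneracy, the eigenvalue inequality and differentiability away from $z^*$ have not been used.

## 5. A lower bound

If step (3) of Algorithm 3.5 is omitted, the proof of Theorem 3.6 is unchanged and the term $(n+1)k$ disappears from (3.6). That proof uses the orthant only through its projection, its normal cones, and (2.1) and (2.2). It therefore applies to variational inequalities over any closed convex set $X$. In particular it applies to $X=\mathbb R^n$, where the problem is the equation $F(x)=0$, the pairs are $(x,F(x))$, and $r=\|F\|$.

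In this setting the exponent $4K$ is within a factor of four of the best possible. The proof combines the Krylov subspace method for lower bounds (Nemirovsky [1992]) with a Markov inequality at a corner, of the type due to Szegő [1925]. We prove both steps.

**5.1 Theorem.** *Let $K\ge1$, $\alpha=\arcsin(1/K)$ and $k\ge1$. Consider a deterministic method, defined in every dimension, that starts at $x^0=0$ and learns about $F$ only through its values. There are a dimension $n$ and an affine mapping $F:\mathbb R^n\to\mathbb R^n$ such that*

(1) *$F$ has Lipschitz constant $1$, has a zero of norm $1$, and satisfies the angle condition on $\mathbb R^n$ with constant $K$;*

(2) *the first $k$ points evaluated by the method all satisfy*
$$\|F(x)\|\ge\frac1{6K(2k)^{2\alpha/\pi}} .$$

*Consequently, a bound valid in all dimensions for reaching $\|F\|\le\varepsilon$ must allow at least $\frac12(6K\varepsilon)^{-\pi/(2\alpha)}$ evaluations. Here $\pi/(2\alpha)\ge K$.*

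**Proof**

Let $\Sigma\subset\mathbb C$ consist of $0$, $1$ and the points with $|\arg(\zeta/(\zeta-1))|\ge\alpha$. By the inscribed angle theorem, $\Sigma$ is the union of the closed discs of diameter $K$ with centers $\frac K2e^{\pm i(\pi/2-\alpha)}$. Hence
$$|\zeta|\le K,\qquad\operatorname{Re}\zeta\ge-|\zeta|\cos\alpha\qquad(\zeta\in\Sigma).\tag{5.1}$$

Outside $\Sigma$, the function $u=(\zeta/(\zeta-1))^{\pi/(2\alpha)}$ has positive real part and equals $1$ at infinity. So $\psi=(1-u)/(1+u)$ is analytic there, vanishes at infinity, and satisfies $|\psi|<1$. Let $p$ be a polynomial of degree at most $k$. The maximum principle gives $|p\psi^k|\le\max_\Sigma|p|$ outside $\Sigma$.

Consider the circle $|\zeta|=\frac12(2k)^{-2\alpha/\pi}$. At its points outside $\Sigma$ we have $|u|\le1/(2k)$, and so
$$|\psi|^{-k}\le\left(\frac{2k+1}{2k-1}\right)^k\le3 .$$
Thus $|p|\le3\max_\Sigma|p|$ on the whole circle. Cauchy's estimate yields
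$$|p'(0)|\le E\max_\Sigma|p|,\qquad E=6(2k)^{2\alpha/\pi}.\tag{5.2}$$

On the space of real polynomials of degree at most $k$, the functionals $p\mapsto\operatorname{Re}(\chi p(\zeta))$ with $|\chi|=1$ and $\zeta\in\Sigma$ form a compact set. By (5.2) and the separation theorem, $p\mapsto p'(0)/E$ is a finite convex combination of them. Let $\zeta_1,\dots,\zeta_s$ be its nodes and $w_1,\dots,w_s$ its weights.

Regard $\mathbb C^s$ as $\mathbb R^{2s}$. Let $T$ be componentwise multiplication by $(\zeta_j)$, and let $z=(\sqrt{w_j})$, a unit vector. By the Cauchy-Schwarz inequality, these real polynomials satisfy
$$\|p(T)z\|=\Big(\sum_jw_j|p(\zeta_j)|^2\Big)^{1/2}\ge|p'(0)|/E.\tag{5.3}$$
By (5.1), $\|T\|\le K$ and $h^TTh\ge-\cos\alpha\,\|h\|\|Th\|$ for all $h$. So $f(y)=T(y-z)/K$ has the properties in (1).

Put $L_0=\{0\}$, and let $L_i$ be the real span of $Tz,\dots,T^iz$. Then $f(L_i)\subset L_{i+1}$. For $y\in L_{k-1}$ we have $Kf(y)=p(T)z$ with $\deg p\le k$ and $p'(0)=-1$. By (5.3),
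$$\|f(y)\|\ge\frac1{KE}\qquad(y\in L_{k-1}).\tag{5.4}$$

Take $n=2s+k$ and $F(x)=Uf(U^Tx)$, where the linear isometry $U:\mathbb R^{2s}\to\mathbb R^n$ is constructed as the method runs. When the method chooses $x^i$, with $0\le i<k$, the isometry is already defined on $L_i$. Extend it to $L_{i+1}$ so that the image of $L_{i+1}\cap L_i^\perp$ is orthogonal to $x^0,\dots,x^i$. After $k$ evaluations, extend it to the whole space so that the image of $L_k^\perp$ is orthogonal to all $k$ points. The dimension $n$ leaves room for these choices.

Then $U^Tx^i\in L_i$, and $F(x^i)$ depends only on the restriction of $U$ to $L_{i+1}$. So the answers given during the construction agree with the final $F$, and (5.4) proves (2). Finally, $F(Uz)=0$, and $F$ inherits the Lipschitz and angle bounds of $f$ because $\|U^Th\|\le\|h\|$. The inequality $\pi/(2\alpha)\ge K$ follows from $\sin\alpha\ge2\alpha/\pi$. ■

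### 5.2 Remarks

1. Theorem 5.1 concerns equations under the angle condition. We do not know the best exponent for $P_*(\kappa)$ mappings on the orthant. For monotone or affine problems, the methods cited in Section 1 have better dependence on $\varepsilon$ than (3.6).

2. The weak Minty condition asks for a solution $z$ with $v^T(x-z)\ge-\nu\|v\|^2$ for all pairs. The results of Alacaoglu, Kim & Wright [2024] require $\nu<1/B$, where $B$ is the Lipschitz constant. Take $z>0$ and
$$F(x)=\begin{pmatrix}1&4\\0&1\end{pmatrix}(x-z).$$
The matrix is a $P$-matrix, so $z$ is the only solution and Theorem 4.3(2) applies. Points with $F(x)=(t,t)$ and $t\neq0$ small force $\nu\ge1$, whereas $B>4$.

3. Without the angle condition we make no global claim, and step (4) need not terminate. At nonisolated solutions we prove only a linear rate, under an error bound. For smooth $F$, the error-bound theory cited in Section 1 gives faster local rates under its own hypotheses.

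4. The bound (3.6) grows rapidly with $K$. We have made no computational tests and do not claim that the safeguard is efficient in practice.
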